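# Hopfield networks with a prescribed update order recall cliques of logarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillar and Tran designed Hopfield networks, with one neuron per edge of a graph on $v$ vertices, that store all cliques of size $k=v/2$ and recover them from noise. We determine how small $k$ can be when the network may depend on the noise level and its fixed update order may be prescribed. Let each bit be flipped with probability $p\in(0,1/2)$, and put $D(p)=(1-2p)\ln\frac{1-p}{p}$. Whenever $(2+\epsilon)\ln v/D(p)\le k=o(v)$, we construct a network without hidden neurons that stores every $k$-clique and recovers each one with probability tending to one. The constant 2 cannot be lowered by any decoder. Recall takes $v^{O(\ln v)}$ passes in general, and polynomially many when $k$ exceeds a large multiple of $\sqrt v$.

**Introduction.** A Hopfield network [1] stores binary patterns as fixed points of a symmetric threshold dynamics. Hillar and Tran [2] identified the neurons with the edges of a graph and found three-parameter networks that store all $k$-cliques on $v=2k$ vertices and correct random errors at any rate below $1/2$. They observed that these networks solve a version of the hidden clique problem. Later work treated hypergraphs [3] and the learning of isomorphism classes [4], while other architectures gave more memories [5, 6].

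The hidden clique problem is difficult only when the clique is small. Counting degrees, which is the mechanism of [2], works down to $k$ of order $\sqrt{v\ln v}$ [7]. Spectral methods reach order $\sqrt v$ [8], and polynomial-time algorithms are believed to stop there. Energy descent also reaches order $\sqrt v$ when the input graph is built into the energy [9]. The information-theoretic threshold is logarithmic [10].

A Hopfield memory has further handicaps. The input is only its initial state, each update overwrites a bit without consulting it, and no neuron is spare. We know of no earlier clique-storing network that recalls cliques of size $o(\sqrt v)$. Here we show that, with a prescribed update order and a known noise level, such networks reach the information-theoretic threshold, including its constant, for every location of the clique.

**Background.** A state $\mathbf x\in\{0,1\}^n$, with $n=\binom v2$, is a graph on $\{1,\dots,v\}$. Giving symmetric weights with zero diagonal, together with thresholds, is the same as giving a multilinear quadratic *potential* $\Phi$, the negative of the energy. The *field* of neuron $e$ is $\partial\Phi/\partial x_e$. An update sets $x_e=1$ if the field is positive and $x_e=0$ otherwise. A *pass* updates each neuron once, always in the same order.

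The clique $\mathbf x^S$ has exactly the edges inside the vertex set $S$. Its *$p$-corruption* is obtained by flipping all $n$ bits independently with probability $p$.

**Results.** Averaging over vertex permutations shows that three parameters suffice to make all $k$-cliques fixed points [2]. Averaging need not preserve basins of attraction, and our networks are far from symmetric.

**Theorem 1.** *Fix $p\in(0,1/2)$ and $\epsilon>0$, and let*
$$\frac{(2+\epsilon)\ln v}{D(p)}\le k=o(v).$$
*For all large $v$ there are a Hopfield network on the $\binom v2$ edges and an update order, depending only on $v,k,p,\epsilon$, with these properties:*

1. *Every $k$-clique is a fixed point.*
2. *Started at the $p$-corruption of $\mathbf x^S$, the dynamics converges to $\mathbf x^S$ with probability $1-o(1)$, uniformly over all $k$-sets $S$.*

**Theorem 2.** *The networks of Theorem 1 can be chosen so that this recovery takes $v^{O(\ln v)}$ passes. There is a constant $C_p$ such that, if also $k\ge C_p\sqrt v$, they can be chosen so that it takes $v^{O(1)}$ passes.*

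The matching limit for arbitrary decoders is known [10]. We include a short proof of the form we need.

**Proposition 1.** *If $k\to\infty$ and $k\le(2-\epsilon)\ln v/D(p)$, then every decoder recovers a uniformly random $k$-clique from its $p$-corruption with probability $o(1)$.*

Thus for $k\sim c\ln v$, some network and order tolerate noise $p$ on all $k$-cliques if $D(p)>2/c$, and none do if $D(p)<2/c$.

The proof has three parts. First, uniform inhibition holds the number of edges at one of two consecutive values. This freezes the noisy graph but leaves exact ties, so that very small weights can inspect and move its edges. A subgraph of degree $o(k)$ uses such weights to run a decoder. They are too small to disturb any clique.

Second, we use the fact that a clique is determined by the edges at any one of its vertices. The stars at four vertices can each impose a clique on the rest of the graph in one pass. This writes the answer and erases the decoder. It also protects the cliques through these four vertices from the large weights in the construction.

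Third, those stars must be cleared before the computation, although the hidden clique may use them. We copy three of them elsewhere first. The remaining star is lost, but the membership of a single vertex can be deduced from the size of the clique.

Several ingredients are borrowed. Storing all words of one weight by uniform inhibition is classical; see [11]. Simulating a circuit in a symmetric network with a counter as clock is due to Orponen [12], following work on exponential transients [13]. That simulation uses hidden units with a known initial state. We prove a version that starts from noise and works at a fixed edge count, using the standard two-rail encoding of bits. The decoders are variants of exhaustive search with voting [10] and of the spectral method [8].

**Discussion.** The requirement that all cliques be attractors of one pairwise network imposes no loss in the leading-order recovery threshold. Our result is an existence theorem, however, and the weights are designed rather than learned. Two restrictions matter. The update order is chosen with the network, whereas [2] defines the dynamics with a fixed order drawn at random. Also, the network is tuned to $p$, and we make no claim about other noise levels, even smaller ones. Whether logarithmic cliques can be recalled without these restrictions remains open.

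# Supplementary Info

## I. The network

Assume the hypotheses of Theorem 1, with $v$ large. All asymptotic statements are uniform in $S$, and "w.h.p." means with probability $1-o(1)$. Put
$$K=\binom k2,\quad \omega=\lfloor k^{1/3}\rfloor,\quad \lambda=\frac{3}{2(k-1)},\quad M=\Big\lfloor pn+(1-2p)K-\frac{p\omega v}{2}\Big\rfloor,$$
$$L=\lfloor pv^2/1000\rfloor,\quad \Delta=\lfloor0.8v\rfloor,\quad \Omega=v^3,\quad W=100\,\Omega\lambda M.$$
We shall often use $\lambda\omega=o(1)$, $\Omega v=o(W)$ and $v^4=o(Wk)$.

**Edges.** Call the vertices $1,2,3,4$ *hubs*. Let $V=\{5,\dots,v\}$ and $v'=v-4$. *Star $i$* consists of the edges $it$ with $t\in V$. The five edges $34,13,12,23,24$ are *heavy*. Edges within $V$ are *inner*.

List the inner edges $tu$ by increasing $|t-u|$, breaking ties by the smaller endpoint. Cut the list into consecutive blocks:

| Block | $\mathcal B_1$ | $\mathcal R$ | $\mathcal C$ | $\mathcal B_2$ | $\mathcal Y_1,\dots,\mathcal Y_4$ | $\mathcal Z$ |
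|---|---|---|---|---|---|---|
| Role | buffer | recorder | controller | buffer | banks | remainder |
| Size | $\omega v'$ | $3\omega v'$ | $\omega v'$ | $\omega v'$ | $4L$ each | all others |

The first four blocks are *reserved* and form a graph of maximum degree at most $14\omega$. The banks together have maximum degree at most $0.02v$. The edges of $\mathcal B_1\cup\mathcal R$ are *shielded*.

Split $\mathcal R$ into runs of $\omega$ consecutive edges, indexed by $(i,t)\in\{2,3,4\}\times V$, and let $r(i,t)$ be the first edge of a run. Split each bank into two halves of $L$ consecutive pairs of edges. The update order is
$$34,\ 13,\ 12,\ 23,\ 24,\ \text{star }1,\ 14,\ \mathcal B_1,\ \mathcal R,\ \text{star }2,\ \text{star }3,\ \mathcal C,\ \text{star }4,\ \mathcal B_2,\ \mathcal Y_1,\dots,\mathcal Y_4,\ \mathcal Z.$$

**Potential.** We use the following linear functions of the state.

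- $N$ is the total number of edges that are on.
- $g_i$ is the number on in star $i$, and $\sigma_i=g_i/k$.
- $m$ is the number of inner edges that are on, and $d_t$ is the number of these at $t$. The counts $m^\circ,d_t^\circ$ omit shielded edges.
- $y_i$ is the sum, over the pairs of $\mathcal Y_i$, of the first bit minus the second.

Define
$$\begin{aligned}
h_{1t}&=d_t-\lambda m+\frac{y_1}{10k^2}-\frac{g_2+g_3+g_4}{2k}-(1-x_{12})\frac{k-3}{4}+x_{12}\Big(\lambda M-\Delta+\frac12\Big),\\
h_{it}&=d^\circ_t-\lambda m^\circ+\frac{\lambda y_i}{100}-(1-x_{12})\,0.35k+x_{12}(\lambda M-0.75v)\qquad(i=2,3,4),
\end{aligned}$$
$$\begin{aligned}
\rho_1&=6(x_{12}-x_{34})+7x_{13},&\rho_2&=6(x_{12}-x_{34})+5x_{23}+8x_{24},\\
\rho_3&=4(x_{34}-x_{12})+7x_{13}+5x_{23},&\rho_4&=4(x_{34}-x_{12})+4x_{24}.
\end{aligned}$$
The potential is the sum of six multilinear quadratics:
$$\begin{aligned}
\Phi_1&=-\tbinom N2+(K-\tfrac12)N+(M-K+\tfrac12)\,x_{12}\,m,\\
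\Phi_2&=\Omega\sum_{i=1}^4\sum_{t\in V}x_{it}h_{it}+\frac\Omega5\sum_{i=2}^4\binom{g_i}2,\\
\Phi_3&=\frac{100W}k\sum_{1\le i<j\le4}\Big((k-2)\sum_{t\in V}x_{it}x_{jt}-g_ig_j\Big),\\
\Phi_4&=WkH+4k\,x_{14}(g_1+g_4-\tfrac32k),\\
\Phi_5&=\frac1{10}\Big(\sum_{i=2}^4\sum_{t\in V}x_{it}x_{r(i,t)}-\frac{g_4}v\sum_{e\text{ shielded}}x_e\Big),
\end{aligned}$$
and $\Phi_6$, where
$$H=\sum_i\rho_i\sigma_i+8x_{12}x_{34}+6x_{34}(x_{13}+x_{24})+\tfrac12x_{13}(x_{23}-x_{12})-7(x_{12}+x_{34}+x_{23})-11x_{24}-\tfrac{55}4x_{13}.$$
We construct $\Phi_6$ in Section IV. Until then we need only the following property.

**(P)** $\Phi_6$ involves only inner edges, and its fields have absolute value at most $p/100$. While the last edge of $\mathcal C$ is off, its fields on inner edges outside $\mathcal C$ are negative.

**Fields.** The field of a star edge $it$ is
$$W\rho_i+\frac{100W}k\sum_{j\ne i}\big((k-2)x_{jt}-g_j\big)+\Omega\big(h_{it}+\kappa_{it}+o(1)\big),\tag{1}$$
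where $\kappa_{1t}=0$ and $\kappa_{it}=(g_i-x_{it})/5-g_1/(2k)$ for $i\ge2$. We call the middle term the *pair term*. Always $|\rho_i|\le19$.

After division by $Wk$, the fields of the heavy edges are
$$\begin{aligned}
f_{34}&=4(\sigma_3+\sigma_4)-6(\sigma_1+\sigma_2)+8x_{12}+6(x_{13}+x_{24})-7,\\
f_{13}&=7(\sigma_1+\sigma_3)+6x_{34}+\tfrac12(x_{23}-x_{12})-13.75,\\
f_{12}&=6(\sigma_1+\sigma_2)-4(\sigma_3+\sigma_4)+8x_{34}-\tfrac12x_{13}-7,\\
f_{23}&=5(\sigma_2+\sigma_3)+\tfrac12x_{13}-7,\\
f_{24}&=8\sigma_2+4\sigma_4+6x_{34}-11,
\end{aligned}\tag{2}$$
with error at most $(0.01+o(1))\sum_i\sigma_i+o(1)$.

## II. Storage of all cliques

**Proposition 2.** *Every $k$-clique is a fixed point.*

The proof uses three lemmas that will also describe the end of recall. Fix a $k$-set $S$. Write $T=S\cap\{1,2,3,4\}$ and $S'=S\setminus T$, and let $s_t$ indicate $t\in S'$. A star is *full* if its edges that are on are exactly those going to $S'$. We say that star 1 *drives* all inner edges, and that stars $2,3,4$ drive the unshielded ones.

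**Lemma 1.** *Suppose that every star is full or empty, and that a full star drives the inner edge $e$. Then an update turns $e$ on if and only if $e\subset S'$.*

*Proof*: Each full star driving $e$ contributes $\Omega(|e\cap S'|-3/2\pm0.02)$ to its field through $\Phi_2$. All other contributions are $O(v^2)=o(\Omega)$. ∎

Call a set of active heavy edges *compatible with $T$* if its edges lie within $T$ and:

- $\rho_i\ge0$ for $i\in T$, and $\rho_i\le0$ for $i\notin T$;
- if $x_{12}=1$ or $|T|=3$, then $\rho_i\le-4$ for $i\notin T$.

**Lemma 2.** *Suppose that the inner edges and stars $2,3,4$ agree with $\mathbf x^S$, and that the heavy edges are compatible with $T$. Then updating star 1 makes it agree with $\mathbf x^S$. If star 1 already agrees, updating any other star changes nothing.*

*Proof*: Let $j_i=|T\setminus\{i\}|$, and let $\mu_{it}=O(k)$ be the value of $h_{it}+\kappa_{it}$ with $x_{12}$ replaced by 0. The field (1) is
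$$W\rho_i+\frac{100W}k\,j_i\big((k-2)s_t-|S'|\big)+(0.01+o(1))Wx_{12}+\Omega(\mu_{it}+o(1)).$$
We have $\lambda m=\frac34(k-2|T|)+o(1)$ and $|y_i|\le K$. Hence
$$\mu_{1t}=\tfrac12\mathbf 1_{1\in T}-\tfrac14\pm0.06\quad(t\in S'),\qquad\mu_{1t}=-k+O(1)\quad(t\notin S'),$$
$$\mu_{it}=k\big(s_t+\tfrac15\mathbf 1_{i\in T}-1.1\pm0.01\big)\qquad(i\ge2).$$
So the last term of the field is positive if $i\in T$ and $t\in S'$, and negative otherwise.

Let $t\notin S'$. If $j_i\ge1$, the pair term is at most $-99W$ and dominates. If $j_i=0$, no heavy edge is on and only the last term remains.

Let $t\in S'$. The pair term is $100Wj_i(|T|-2)/k$. If $i\in T$, all four terms are nonnegative. If $i\notin T$, then either $W\rho_i\le-4W$ dominates, or $x_{12}=0$, $|T|\le2$ and all four terms are nonpositive. ∎

**Lemma 3.** *Hold the stars in $A\subseteq\{1,2,3,4\}$ full and the others empty. The set of all heavy edges within $A$ is stable and compatible with $A$.*

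*If $A\notin\{\emptyset,\{3\},\{4\}\}$, one sweep of the five heavy edges takes $\{12,34\}$ to this set, with three exceptions. In these, successive sweeps give*

- *for $A=\{1,3\}$: first $\emptyset$, then $\{13\}$;*
- *for $A=\{1,2,3\}$: first $\{12,23\}$, then $\{12,13,23\}$;*
- *for $A=\{1,2,3,4\}$: first $\{23,24\}$, then $\{13,23,24\}$, then all five.*

*The intermediate sets are also compatible with $A$.*

*Proof*: Evaluate (2) at $\sigma_i=\mathbf 1_{i\in A}$, which incurs an error below $0.05$. Fields are listed in the update order $34,13,12,23,24$.

| $A$ | Fields at the stable set | $\rho$ at the stable set | Fields met in the first sweep |
|---|---|---|---|
| ∅ | −7, −13.75, −7, −7, −11 | 0, 0, 0, 0 | |
| 1 | −13, −6.75, −1, −7, −11 | 0, 0, 0, 0 | −5, −7.25, −1, −7, −11 |
| 2 | −13, −13.75, −1, −2, −3 | 0, 0, 0, 0 | −5, −14.25, −1, −2, −3 |
| 3 | −3, −6.75, −11, −2, −11 | 0, 0, 0, 0 | |
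| 4 | −3, −13.75, −11, −7, −7 | 0, 0, 0, 0 | |
| 1,2 | −11, −7.25, 5, −2, −3 | 6, 6, −4, −4 | −11, −7.25, 5, −2, −3 |
| 1,3 | −3, 0.25, −5.5, −1.5, −11 | 7, 0, 7, 0 | −1, −0.25, −5, −2, −11 |
| 1,4 | −9, −6.75, −5, −7, −7 | 0, 0, 0, 0 | −1, −7.25, −5, −7, −7 |
| 2,3 | −9, −6.25, −5, 3, −3 | 0, 5, 5, 0 | −1, −7.25, −5, 3, −3 |
| 2,4 | −3, −13.75, −5, −2, 1 | 0, 8, 0, 4 | −1, −14.25, −5, −2, 1 |
| 3,4 | 1, −0.75, −7, −2, −1 | −6, −6, 4, 4 | 9, −1.25, −7, −2, −1 |
| 1,2,3 | −1, 0.25, 0.5, 3.5, −3 | 13, 11, 8, −4 | −7, −0.25, 1, 3, −3 |
| 1,2,4 | −1, −7.25, 1, −2, 1 | 6, 14, −4, 0 | −7, −7.25, 1, −2, 1 |
| 1,3,4 | 1, 6.25, −1.5, −1.5, −1 | 1, −6, 11, 4 | 3, 5.75, −1.5, −1.5, −1 |
| 2,3,4 | 1, −0.25, −1, 3, 7 | −6, 7, 9, 8 | 3, −1.25, −1, 3, 7 |
| 1,2,3,4 | 9, 6.25, 4.5, 3.5, 7 | 7, 13, 12, 4 | −3, −0.25, −3, 3, 1 |

The intermediate sets give the following values.

| $A$ | Active set | $\rho$ | Fields met in the next sweep |
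|---|---|---|---|
| 1,3 | ∅ | 0, 0, 0, 0 | −9, 0.25, −5.5, −1.5, −11 |
| 1,2,3 | 12, 23 | 6, 11, 1, −4 | −7, 0.25, 0.5, 3.5, −3 |
| 1,2,3,4 | 23, 24 | 0, 13, 5, 4 | −5, 0.75, −3.5, 3.5, 1 |
| 1,2,3,4 | 13, 23, 24 | 7, 13, 12, 4 | 1, 6.75, 4.5, 3.5, 7 |

Every listed field has absolute value at least $0.25$, so the error changes no sign. ∎

*Proof of Proposition 2*: Lemma 3 covers the heavy edges and Lemma 2 covers the stars. Whenever $N=K+O(1)$, edge 14 has field
$$4k(g_1+g_4-\tfrac32k)+O(1),\tag{3}$$
which has the correct sign. Lemma 1 covers the inner edges driven by a full star.

If some inner edge is not so driven, then $1\notin S$ and $x_{12}=0$. Its field from $\Phi_1$ is then $x_e-1/2$, while $\Phi_5+\Phi_6$ contributes less than $1/4$ in absolute value. ∎

## III. The first pass

Suppose that $x_{12}=1$ and that every star driving the inner edge $e$ is empty. The field of $e$ is then exactly
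$$M-(N-x_e)+\psi_e,\tag{4}$$
where $\psi_e\in(-1,1)$ comes from $\Phi_5+\Phi_6$. Call $e$ *favored* if $\psi_e>0$. There are four cases.

- If $N<M$, the edge is set on.
- If $N=M$ (*low*), the edge changes only if it is off and favored.
- If $N=M+1$ (*high*), the edge changes only if it is on and not favored.
- If $N>M+1$, the edge is set off.

Let $\xi$ be the $p$-corruption of $\mathbf x^S$. By the Chebyshev and Hoeffding inequalities, w.h.p. $\xi$ has these properties:

- all degrees are $(p+o(1))v$;
- $N=pn+(1-2p)K+o(\omega v)$, and $|y_i|\le K+o(\omega v)$;
- each block has density $p+o(1)$.

For the last property, note that $S$ contains at most $7\omega k=o(\omega v)$ reserved edges.

**Lemma 4.** *For such $\xi$, the first pass leaves all stars and $\mathcal C$ empty, with $N=M$. The active edges between hubs are $13,12,23,24$. No unreserved inner edge has changed, and $\mathcal B_2$ has lost no edge. Moreover,*
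$$x_{r(i,t)}=\xi_{r(i,t)}\vee\xi_{it}$$
*unless the $\omega-1$ edges preceding $r(i,t)$ are all off in $\xi$.*

*Proof*: Initially every $\sigma_i=(p+o(1))v/k\to\infty$. By (2), edge 34 is set off and the other heavy edges are set on.

Until star 4 is updated, the pair term on each of the other stars is at most $-50pWv/k$. The remaining terms of (1) are $O(W)$. Thus stars $1,2,3$ are emptied when their turns come. Edge 14 is set off because $kv=o(N)$.

Once star 1 is empty, (4) applies to the shielded edges. By the form of $\Phi_5$, the favored ones are exactly the $r(i,t)$ with $\xi_{it}=1$. On entering $\mathcal B_1$ we have $N-M=(p/2+o(1))\omega v$, and this buffer has enough active edges to bring $N$ down to $M$. If $r(i,t)$ is reached in the low state, it takes the stated value. Any active edge later in its run restores the low state.

Each edge of $\mathcal C$ receives at most $\Omega(2-\lambda g_4)\le-\Omega$ from star 4, so $\mathcal C$ is emptied.

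When star 4 is updated, its pair term and $\rho_4$ both vanish, and $M-m^\circ=O(\omega v)$. Its fields are at most $\Omega(1.2p-0.75+o(1))v<0$, so it is emptied too.

Now $M-N=(p+o(1))\omega v$. The buffer $\mathcal B_2$ has $(1-p+o(1))\omega v$ inactive edges, enough to restore $N=M$. By (P), nothing else changes. ∎

Say that the hubs are *at rest* if the only active edges meeting them are 12 and 34. By (2), the second pass begins by putting the hubs at rest. This lowers $N$ by two, which $\mathcal B_1$ restores.

At rest, with $N=M+O(1)$, the six edges between hubs are stable and $\rho=0$. The star fields, divided by $\Omega$, are
$$d_t-\Delta+\frac12+\frac{y_1}{10k^2}+o(1)\quad(i=1),\qquad d_t-0.75v+\frac{\lambda y_i}{100}+o(v)\quad(i\ge2).\tag{5}$$
Since $L/k^2\to\infty$ and $\lambda L/v\to\infty$, the hubs stay at rest under either of the following conditions.

**(R1)** All $d_t\le0.6v$, and no $y_i$ exceeds its initial value by more than 2.

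**(R2)** All $d_t\le\Delta+2$, and all $y_i\le-2L+2$.

## IV. Computing at a fixed edge count

The *data edges* are the inner edges outside $\mathcal C$, together with the first edge of $\mathcal C$, called the *sentinel*. Number them in the order in which they are updated, beginning with $\mathcal B_2$ and ending with the sentinel. A *round* is an update of the rest of $\mathcal C$ followed by one update of each data edge. It has the length of one pass.

Consider a Turing machine with three extra instructions:

- *read* a data edge other than the sentinel;
- *swap* the values of two such edges;
- *push* a chosen collection of half-banks whose pairs are all $(0,1)$, changing all these pairs to $(1,0)$.

**Proposition 3.** *Suppose that the machine uses $o(\omega v)$ bits, including any constants supplied to it, and at most $v^{O(\ln v)}$ steps. There is a $\Phi_6$ satisfying (P) with the following behavior, starting from the state in Lemma 4 and for as long as the hubs then remain at rest. After $o(\omega v)$ passes, which alter no data outside the buffers, the network executes the machine in $O(1)$ rounds per step. A push takes a single round, in which the data are entered and left in the low state.*

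We first build a clock whose changes respect parity.

**Lemma 5.** *For every $j\ge0$ there is a Hopfield network on $4j+1$ ordered neurons, with fields in $\mathbb Z+\frac12$, that behaves as follows from the zero state. It first reaches the all-ones state, which is fixed, in sweep $2^{j+1}-1$. Up to that time, a distinguished neuron $z$ equals the parity of the sweep. Neurons turn on only in odd sweeps and off only in even sweeps.*

*Proof*: For $j=0$ take the potential $z/2$. Suppose that a network with $a$ neurons finishes in sweep $q$, and let $\Sigma$ be the sum of its bits. Choose an integer $P$ exceeding all its absolute fields by more than 1, and put $Q=aP+1$. Add the potential
$$c_1(\Sigma-a+\tfrac12)+c_2(Qc_1-P\Sigma-\tfrac12)+c_3(c_2-\Sigma-\tfrac12)+c_4(Qc_3+P\Sigma-Q+\tfrac12),$$
with update order $c_3$, $c_4$, the old neurons, $c_1$, $c_2$.

The new neurons stay off until the end of sweep $q$, when $c_1,c_2$ turn on permanently. In sweep $q+1$ the old neurons receive the extra field $1-P$ and turn off. At the start of sweep $q+2$, the neurons $c_3,c_4$ turn on permanently and cancel this extra field. The old network then repeats its run, finishing in sweep $2q+1$. ∎

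*Proof of Proposition 3*: We first describe a controller without the constraint (4), then adapt it to (4), and finally implement the instructions.

*The controller.* Let $\Gamma$ be an acyclic threshold circuit that computes a new register from an old register and the data. Take two copies $\Gamma^0,\Gamma^1$ and two registers $u^0,u^1$. The circuit $\Gamma^b$ reads $u^{1-b}$, and $u^b$ copies its outputs. Update the clock first, then both circuits in topological order, then both registers.

Each gate or register neuron $c$ should test the sign of an affine form $\ell_c\in\mathbb Z+\frac12$ in its inputs. For $c$ in copy $b$, include the potential
$$\eta_c\,c\,\ell_c-\Lambda\,c\,\mathbf 1_{z\ne b}.$$
Also include $\sum_{e\text{ data}}x_e\big(F_e(u^0+u^1)-\frac12\big)$, for integer linear forms $F_e$ specified below. Choose the constants in this order:

1. For gates, take $\eta_c>0$ so small that their total field on any data edge is less than $1/2$ in absolute value.
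2. For registers, take $\eta_c$ large enough to dominate the field from the data.
3. Take $\Lambda$ large enough to force a copy off whenever $z\ne b$.
4. Scale up the clock so that the other neurons cannot disturb it.

Start from zero. In a round of parity $b$, copy $1-b$ is cleared. When a neuron of copy $b$ is updated, every gate or register that reads it is off, so it computes its intended value. Thus each round applies $\Gamma$ once. Afterward a data edge has positive field exactly when $F_e(u)\ge1$, where $u$ is the new register. Every controller neuron turns on only in rounds of one parity and off only in rounds of the other.

*Conservation.* Represent $z$ by one edge of $\mathcal C$. Represent each other controller neuron $c$ by two consecutive edges $x_c,\bar x_c$, substituting $c=(x_c+1-\bar x_c)/2$. The two edges have opposite fields, and neither field depends on either of them. Pairs $(1,0)$ and $(0,1)$ encode 1 and 0.

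Suppose that the first round begins low and that the data updates in each round preserve $N$ overall. Then $z$ changes the state to high in odd rounds and to low in even rounds. The state on arrival at any given pair therefore alternates.

If $c$ turns on in the rounds in which its pair is reached low, place $x_c$ first. Otherwise place $\bar x_c$ first. Every required change is now either "on, then off" from the low state, or "off, then on" from the high state. Rule (4) performs it and restores $N$. A pair that should not change stays fixed.

*Start-up.* Let $w$ be the last edge of $\mathcal C$. For a sufficiently large $\Lambda'$, add
$$\Lambda'\Big[nw+(1-w)\Big(\sum_c\bar x_c-\sum_cx_c-z-\sum_{e\text{ data}}x_e\Big)\Big].$$
Give the unused edges of $\mathcal C$ a negative constant field. Let $\Phi_6$ be the whole potential, scaled down to satisfy (P).

While $w=0$, the favored edges are the $\bar x_c$ and $w$. Each pass turns on the first of these that is still off, and then removes one edge from $\mathcal B_2$. The edge $w$ comes last and stays on. At that point the controller encodes the zero state, and the start-up term no longer affects other edges. If the controller has size $o(\omega v)$, the buffer is not exhausted.

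*Instructions.* Let the register contain, in binary, the signed coefficients of a quadratic polynomial in the index $e$, together with one bit for each half-bank. Let $F_e$ be that polynomial, plus the relevant half-bank bit when $e$ is the first edge of a bank pair. We can then favor any interval, the complement of any interval, or the first edges in chosen half-banks. Rule (4) gives the following operations, where "low" and "high" describe the state on entering the data.

- *Idle.* Favor nothing in a low round, and everything in a high round.
- *Swap $e<f$.* If $(x_e,x_f)=(0,1)$, favor $[e,f)$ in a low round. If $(x_e,x_f)=(1,0)$, favor its complement in a high round.
- *Read $e$.* Favor everything except $e$ in a high round. If $x_e=0$, nothing changes. Otherwise $e$ is swapped with the next inactive edge $f$, which exists because the sentinel is off. The circuit computes $\sum_e e\,x_e$ in binary with $O(\ln v)$ threshold gates. From the change in this sum it learns $x_e$ and $f$, and it undoes the swap in the next round.
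- *Push.* Favor the first edges of the chosen half-banks in a low round.

All of these preserve $N$ overall. One machine step has a Boolean circuit of size linear in the space bound. The instructions and the clock need only polylogarithmically many further neurons. The controller therefore has size $o(\omega v)$ and fits in $\mathcal C$. ∎

## V. Decoding what remains

**Lemma 6.** *From the unreserved inner edges and the recorder, as left by Lemma 4, a machine can find $S$ w.h.p. using $O(v)$ bits and $v^{O(\ln v)}$ steps. If $k\ge C_p\sqrt v$, it can instead use $O(v\ln^2v)$ bits and $v^{O(1)}$ steps.*

In both cases the space is $o(\omega v)$.

*Proof*: Until the last paragraph, we count only unreserved inner edges of $\xi$. Let $d(\tau\|p)$ be binary relative entropy, so that $d(1-p\|p)=D(p)$. Fix $\tau\in(p,1-p)$ with $k\,d(\tau\|p)\ge(2+\epsilon/2)\ln v$, taking $\tau=1/2$ in the polynomial-time case. Put $\beta=(1-p-\tau)/4$. The following hold w.h.p.

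(a) Each vertex of $S'$ has at least $(1-p-\beta)k$ neighbors in $S'$. Each other vertex of $V$ has at most $\tau k$.

(b) Every $I\subseteq S'$ spans $(1-p)\binom{|I|}2+o(k^2)$ edges.

(c) For every $(k-4)$-set $X\subseteq V$ with $i=|X\setminus S'|\ge\beta k$, at most a fraction $\tau$ of the pairs in $X$ that are not within $S'$ are edges.

Indeed, only $O(\omega)=o(k)$ pairs at any vertex are reserved. The first part of (a) and all of (b) follow from Hoeffding's inequality, with union bounds over at most $k$ vertices and $2^k$ subsets. The second part of (a) fails with probability at most $ve^{-kd(\tau\|p)}=o(1)$. In (c) there are at least $i(k-5)/2$ relevant pairs, so the failure probability is at most
$$\sum_{i\ge\beta k}2^kv^i\exp\big(-i(k-5)\,d(\tau\|p)/2\big)=o(1).$$

Call a $(k-4)$-set $X$ *dense* if it spans more than $(1-p-\beta^2)K$ edges. By (b), $X$ is dense if $|X\setminus S'|\le\beta^2k/4$. By (b) and (c), a set with $|X\setminus S'|\ge\beta k$ spans at most $(1-p-4\beta^2+o(1))K$ edges and is not dense. It follows from (a) that, for any dense $X$,
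$$S'=\{t\in V:\ t\text{ has at least }(\tau+\beta)k\text{ neighbors in }X\}.$$
So it suffices to generate a list of candidates containing a dense set.

*Exhaustive search.* Let $\ell=\lceil C\ln v\rceil$ for a large constant $C$. If $k\le\ell+4$, try all $(k-4)$-sets. Otherwise, for each $\ell$-set $U\subseteq V$, try the $k-4$ vertices with the most neighbors in $U$.

To see that this works, take $U$ uniformly at random in $S'$. The expected number of neighbors in $U$ is $(1-p-o(1))\ell$ for a vertex of $S'$, and at most $p\ell$ for any other vertex. Apply Hoeffding's inequality to the sampling and then to the noise. For large $C$, w.h.p. every count is within $(1-2p)\ell/3$ of its mean. Hence some candidate lies within $S'$.

*Spectral search.* Let $G$ be the matrix on $V$ with entries $\xi_{tu}-p$ on unreserved edges and zero elsewhere, with $p$ rounded to $O(\ln v)$ bits. A symmetric matrix of order at most $v$, with independent, centered, bounded entries on and above the diagonal, has norm $O(\sqrt v)$ w.h.p. [14, Corollary 4.4.8]. Therefore
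$$\|G-(1-2p)ss^\top\|=O(\sqrt v+\omega)=O(\sqrt v).$$
For large $C_p$, a top unit eigenvector is within $\beta/4$ of $s/\|s\|$, and every other eigenvalue is at most half the top one in absolute value. This eigenvector has a coordinate of at least $1/(2\sqrt v)$. Hence some column of $G^{\lceil\log_2v\rceil}$, after normalization, is within $\beta/3$ of $s/\|s\|$.

Take its $k-4$ largest coordinates. Each selected vertex outside $S'$ can be paired with an unselected vertex of $S'$, and the pair contributes at least $1/(2k)$ to the squared error. So at most $2\beta^2k/9$ selected vertices lie outside $S'$, and the set is dense. The columns can be computed one at a time, in exact arithmetic, with $O(v\ln^2v)$ bits.

*The hubs.* Fix $i\in\{2,3,4\}$. Knowing $S'$, the machine knows
$$\nu=\sum_{t\in S'}\mathbb P(\xi_{r(i,t)}=0)\ge p(k-4).$$
The exception in Lemma 4 has probability at most $(1-p)^{\omega-1}=o(1)$ for each $t$, so w.h.p. it affects $o(k)$ vertices of $S'$. The number of $t\in S'$ with $x_{r(i,t)}=0$ is therefore w.h.p. $p\nu+o(k)$ if $i\in S$, and $(1-p)\nu+o(k)$ otherwise. Comparison with $\nu/2$ decides which. Finally, $1\in S$ exactly when only $k-1$ vertices have been found. ∎

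## VI. Proofs of Theorems 1, 2

Storage is Proposition 2. For recall, apply Proposition 3 to a machine that runs Lemma 6 and then performs the three stages below. Condition (R1) holds during start-up and decoding, because a read displaces at most one edge for one round.

Define
$$T^+=\begin{cases}T\cup\{1\}&\text{if }T\in\{\emptyset,\{3\},\{4\}\},\\ T&\text{otherwise,}\end{cases}\qquad i_0=\min T^+\le3.$$

*Stage 1.* Make the shielded edges agree with $\mathbf x^S$, and set every bank pair to $(0,1)$. The edges to be turned on outnumber those to be turned off by $(8(1-2p)+o(1))L$. Swap the two kinds with each other, and take the remainder from active edges of $\mathcal Z$. These swaps never increase any $y_i$, and all degrees stay below $(p+0.02+o(1))v$. So (R1) holds. At the end, every $y_i=-2L$.

*Stage 2.* Raise $d_t$ to exactly $\Delta$ for each $t\in S'$. To do so, turn on edges of $\mathcal Z$ from $t$ to $V\setminus S'$, swapping them with active edges of $\mathcal Z$ disjoint from $S'$. Each $t$ has at least $0.97v$ positions of the first kind. There are $\Theta(v^2)$ active edges of the second kind, and at most $kv$ are needed. Condition (R2) holds throughout, and degrees outside $S'$ stay below $0.6v$.

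*Stage 3.* Use one push to set $y_{i_0}=0$ and $y_i=2L$ for the other $i\in T^+$. The remaining $y_i$ stay at $-2L$.

These stages take polynomial time and $O(v)$ bits. The machine has no further role.

*The writing pass.* In the next pass, the heavy edges are updated while the stars are still empty, so they do not change. Edge 14 stays off, since $N=\Theta(v^2)$ at its turn. We claim that exactly the stars in $T^+$ become full, and that the others stay empty.

By (5), stars before $i_0$ stay empty and star $i_0$ becomes full. The shielded edges remain correct: by Lemma 1 if $i_0=1$, and by (4) otherwise, since the state is low and they are not favored.

For a later star $i$, the only inner edges that may have changed in this pass are in $\mathcal C$. Its fields are thus still given by (5), apart from the pair term. Assume inductively that the earlier stars are as claimed.

- For $t\notin S'$, the pair term is at most $-99W$, and the edge stays off.
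- For $t\in S'$, the pair term is $O(W/k)$. The bank term $\pm\Omega\lambda L/50$ has order $W$, and everything else is $O(\Omega v)=o(W)$. So the edge turns on exactly when $i\in T^+$.

This proves the claim. Since $i_0\le3$, a full star drives $\mathcal C$ and every later block when they are updated. By Lemma 1, the pass ends with all inner edges agreeing with $\mathbf x^S$. The active edges between hubs are still 12 and 34.

*The last passes.* Apply Lemma 3 with $A=T^+$. There are three cases.

1. Suppose that $T^+\ne T$. The next sweep turns all heavy edges off, which is compatible with $T$. By Lemma 2, star 1 then empties. Edge 14 is still off, so the state is $\mathbf x^S$.
2. Suppose that $T^+=T$ and $1\notin T$. None of the exceptions in Lemma 3 applies. After the next five updates, the state is $\mathbf x^S$.
3. Suppose that $1\in T$. Star 1 holds all inner edges correct by Lemma 1. After each sweep the heavy edges are compatible with $T$, so the stars stay correct by Lemma 2. Edge 14 takes its correct value by (3), and the heavy edges do so within three passes.

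In every case the network reaches the fixed point $\mathbf x^S$. The only probabilistic requirements were the properties of $\xi$ in Section III and the success of Lemma 6. Both hold w.h.p., uniformly in $S$. This proves Theorem 1, and the two time bounds in Lemma 6 give Theorem 2. ∎

## VII. The information limit

*Proof of Proposition 1*: Let $\mathbb P_S$ be the law of the $p$-corruption of $\mathbf x^S$, and let $\mathbb P_0$ be that of the empty graph. Under $\mathbb P_S$, the log likelihood ratio is a sum of $K$ independent bounded variables with mean $D(p)$. For fixed $\delta>0$, it is w.h.p. at most $K(D(p)+\delta)$. Hence any decoder $\widehat S$ satisfies
$$\mathbb P_S(\widehat S=S)\le o(1)+e^{K(D(p)+\delta)}\,\mathbb P_0(\widehat S=S).$$
Averaging over $S$ bounds its success probability by $o(1)+e^{K(D(p)+\delta)}(k/v)^k$. For sufficiently small $\delta$, this tends to zero. ∎
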